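# Which Data Does Distribution Shift Require? A Dimension Trichotomy for Statistical IRM

Claude

*Autonomous unpublished manuscript*

## Abstract

Some distribution shifts cost nothing, some can be repaired with unlabeled target data, and some require target labels. Bhattacharjee, Rittler and Chaudhuri showed that all three cases occur under their Statistical IRM Assumption. However, the conditions separating the cases involve the unknown target labels and do not say which case to expect. We show that for generic smooth data the case is decided by two integers: the intrinsic dimension $d$ of the source and the dimension $K$ of the feature space.

If $d>K$, source data suffice. In fact, every classifier built on the feature class has target excess risk at most a constant times its source excess risk. If $d<K$, source data do not suffice, but a fixed number of unlabeled target points does, whatever the desired accuracy. For linear features on $\mathbb R^D$ this number is $K(D-K)/(K-d)$, to within one. If $d=K$, even unlimited unlabeled data together with any bounded number of target labels do not suffice. The trichotomy holds for analytic feature classes that include invertible residual networks of any width and depth.

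## 1 Introduction

A classifier trained on one distribution is usually deployed on another. Sometimes it works at once, sometimes after adaptation on unlabeled data, and sometimes only after new labels are collected. Bounds based on discrepancy [3] are often vacuous in all three situations.

Bhattacharjee, Rittler and Chaudhuri [1] proposed a framework that tells the situations apart. The learner is given a class $\Phi$ of feature maps. Their *Statistical IRM Assumption* asks for some $\phi^*\in\Phi$ with three properties:

- It *source-preserves*: it retains the source Bayes risk.
- It *contracts*: it sends the target support close to the source support.
- It *Bayes-unifies*: source and target points that it brings together have the same optimal label.

They prove that source data suffice if every map with the first property has all three, and that unlabeled target data suffice if every map with the first two has the third. These conditions say that the available data happen to determine a correct map. A learner cannot check them, and they leave open whether any of the three cases is typical. The discussion in [1] singles out this identifiability question as a central issue.

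We answer it for smooth data. Suppose that the source lies on a $d$-dimensional manifold and that the feature maps take values in $\mathbb R^K$. For generic problems, the following holds.

| Dimensions | Target data required | Results |
|---|---|---|
| $d>K$ | None | Theorem 2 |
| $d<K$ | A fixed, positive number of unlabeled points | Theorems 3 and 4 |
| $d=K$ | An unbounded number of labels | Theorem 5 |

The criterion involves only the source and the feature class. It is also not monotone: transfer is hardest when the two dimensions match.

### 1.1 An Illustrative Example

Write $x=(z,w)\in\mathbb R^2\times\mathbb R^{D-2}$ and consider the maps $\phi_B(x)=z+Bw$, so that $K=2$. The label records whether $z$ lies in a certain disc, and the correct map is $\phi_0$. All target points have $w=w_0\ne0$.

**A curve.** Let the source have $w=0$ and $z$ on a parabolic arc, and let the target use a sub-arc. The source says nothing about $B$. But $\phi_B$ translates the target by $Bw_0$, which moves it off the parabola unless $Bw_0=0$. Unlabeled data therefore expose every harmful map.

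**A surface.** Let the source have $w=0$ and $z$ in a square containing the disc, and let the target use a slightly smaller square. Every small translation now keeps the target inside the source, and different translations label it differently. Only labels can decide between them.

**A solid.** Let $z$ fill the square while $w$ independently traces the curve $(t,t^2,\dots,t^{D-2})$. Any $B\neq0$ blurs the boundary of the disc and raises the source risk. One extra degree of freedom in the source enforces invariance to all $D-2$ nuisance directions.

### 1.2 Guarantees Beyond Assumed Identifiability

The example contains two mechanisms. When $d>K$, every feature map must collapse curves in the source, and an incorrect map collapses curves that cross the decision boundary. When $d<K$, the source is thin in feature space, and each unlabeled point imposes $K-d$ equations on the map. When $d=K$, neither mechanism is available.

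The main work is to show that these mechanisms eliminate all incorrect members of a nonlinear class simultaneously, with a margin proportional to how incorrect they are. We assume nothing about identifiability of the parameters, so the class may be heavily overparameterized.

## 2 Related Work

The closest work is [1], from which we take the assumption, the three data settings, and the use of nearest neighbors in a selected feature space. Its positive results without target labels assume identifiability and give no rates. We derive identifiability from geometry, quantify it, and determine when it fails.

Guarantees for IRM and related methods typically use several training environments [2, 4]. Results that separate "content" from "style" use several domains [5] or paired views [6]. We have one source and no pairs. Linear maps that preserve a Bayes rule are studied in sufficient dimension reduction [15]. In the terminology of Hanneke and Kpotufe [14], Theorem 2 gives transfer exponent one.

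In unsupervised adaptation, Gulrajani and Hashimoto [7] identify linear domain maps by matching distributions. Shrestha et al. [8] treat nonlinear maps using distribution matching, Jacobian sparsity and one aligned pair. Here the feature distributions need not match, and only their supports are related. Support conditions are advocated in [9, 10]. Goldwasser et al. [12] use a related principle in random discrete models of translation, discarding maps whose outputs are implausible. In the worst case, unlabeled data are of limited use [11]. Selection among invariant predictors using target labels is studied in [1, 13].

Our genericity arguments are in the tradition of Thom's transversality theorem. We use polynomial perturbations as in [17], and count parameters as in Sontag's identification theorem [16]. Lemma 1 adapts division in the Bautin ideal [18].

## 3 Preliminaries

### 3.1 Problem Statement and Goal

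Inputs lie in $\mathbb R^D$ and labels in $\{\pm1\}$. The source and target are $\mathcal D_s$ and $\mathcal D_t$, with marginals $\mu_s$ and $\mu_t$. We write $\mathcal E_s(f)$ and $\mathcal E_t(f)$ for the excess risks of a classifier $f$ over the respective Bayes risks. The goal is to make $\mathcal E_t$ small. Learners are measurable, may be randomized, and may output any classifier.

Throughout, $2\le K<D$ and $1\le d\le D$. Constants $c,C>0$ may depend on $\Phi$ and on the problem, but not on the candidate classifier or the sample sizes.

### 3.2 Feature Maps

**Definition 1.** A class $\Phi=\{\phi_\theta:\mathbb R^D\to\mathbb R^K\}_{\theta\in\Theta}$ is **analytic with $p$ parameters** if:

1. $\Theta$ is a compact semialgebraic set of dimension $p$.
2. The map $(\theta,x)\mapsto\phi_\theta(x)$ is real analytic on $O\times\mathbb R^D$ for some open $O\supset\Theta$.
3. Each $\phi_\theta\in\Phi$ consists of the first $K$ coordinates of an analytic diffeomorphism of $\mathbb R^D$.

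We always assume this. The lower bounds also need $\Phi$ to have some freedom.

**Definition 2.** $\Phi$ has a **free last layer** if there is an analytic diffeomorphism $(\psi_1,\psi_2):\mathbb R^D\to\mathbb R^K\times\mathbb R^{D-K}$ such that $\phi_B:=\psi_1+B\psi_2$ belongs to $\Phi$ for all matrices $B$ in an open ball around $0$.

Both definitions hold in the following examples.

**Example 1.** The *linear class* consists of all $K\times D$ matrices with singular values in $[1/2,2]$.

**Example 2.** Compose a fixed number of residual blocks $x\mapsto x+M\tanh(M'x+b)$, of any fixed widths, with $\|M\|,\|M'\|\le0.9$ and $b$ in a closed ball. Each block is an analytic diffeomorphism [20]. Follow the blocks by a map from Example 1.

We let $\Theta_n\subset\Theta$ be a $1/n$-net of size polynomial in $n$.

## 4 The Statistical IRM Assumption for Smooth Data

### 4.1 Configurations

Fix $\phi^*\in\Phi$ and complete it to an analytic diffeomorphism, chosen to be linear in Example 1. This gives coordinates $x=(z,w)$ with $\phi^*(z,w)=z$. We call $z$ the *content* and $w$ the *style*. The learner does not know these coordinates.

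Let $I=[0,1]^d$. Smooth maps on $I$ are restrictions of $C^\infty$ maps on $\mathbb R^d$.

**Definition 3.** A **configuration** for $\phi^*$ consists of smooth maps $\tau,G_s,G_t,H$ on $I$ of the form
$$G_s=(Z,W_s),\qquad G_t=(Z\circ\tau,W_t),\qquad H=h\circ Z,$$
where $h:\mathbb R^K\to\mathbb R$ is smooth, such that:

1. $G_s$ is an embedding, $\mathrm DZ$ has rank $\min(d,K)$ everywhere, and $Z$ is injective if $d\le K$.
2. $\tau$ embeds $I$ in the interior of $I$.
3. $\nabla H\ne0$ wherever $H=0$, and $H\circ\tau$ takes both signs.

The configuration **generates** $(\mathcal D_s,\mathcal D_t)$ if the following hold. The marginals are the images under $G_s$ and $G_t$ of two laws on $I$ whose densities are bounded above and away from zero. Under both distributions, the label $\operatorname{sign}h(z)$ has conditional probability at least $(1+\Delta)/2$, for some $\Delta>0$.

Thus $\phi^*$ retains the source Bayes risk, maps the target support into the source support, and unifies the optimal labels. The styles, densities and label noise may all change between the domains. Unlike [1], we do not require a gap between the classes. Section 9 restores one.

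### 4.2 Generic Configurations

We give configurations the topology of $C^\infty$ convergence of $(\tau,G_s,G_t,H)$ on $I$. When $d\le K$, the map $Z$ is an embedding, so every smooth $H$ has the form $h\circ Z$.

A **perturbation of degree $r$** adds polynomial maps of degree at most $r$ to $Z,W_s,W_t$. If $d>K$, it also adds such a polynomial to $h$. If $d\le K$, it leaves $H$ unchanged.

A property holds for **almost every** configuration if, starting from any configuration and for any $r\ge2p+1$, the perturbations that produce a configuration without the property form a Lebesgue null set. Such a property holds on a dense set.

A learner **solves** a configuration if, for every pair it generates, the expected target excess risk tends to zero as the sample sizes that are not held fixed tend to infinity. A type of data **suffices generically** if one learner, knowing only $\Phi$ and $d$, solves an open dense set of configurations for every $\phi^*\in\Phi$.

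### 4.3 The Trichotomy Theorem

**Theorem 1.** *Let $\Phi$ be an analytic class with a free last layer.*

1. *Source data suffice generically if and only if $d>K$.*
2. *Source data and unlabeled target data suffice generically if and only if $d\ne K$.*
3. *If $d=K$, they remain insufficient when any fixed number of labeled target points is added.*

The following sections give stronger forms of each assertion. All proofs are in the appendices.

## 5 The Leak of a Feature Map

We measure how incorrect a map is by its dependence on style. The **leak** of $\phi_\theta$ is
$$L_\theta(z,w)=\phi_\theta(z,w)-\phi_\theta(z,0).$$
For a network, the set of parameters with zero leak can be very singular. The next lemma shows that normalized leaks nevertheless form a compact family of dimension at most $p$.

**Lemma 1.** *There exist:*

- *a continuous function $\delta\ge0$ near $\Theta$, smooth where it is positive;*
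- *a compact set $\Omega$ of pairs $\omega=(\theta,b)$ with $\theta\in\Theta$, which is a finite union of $C^1$ manifolds of dimension at most $p$;*
- *maps $\xi_\omega:\mathbb R^D\to\mathbb R^K$, jointly smooth in $(\omega,x)$ for $\omega$ near $\Omega$.*

*They have the following properties.*

1. *$\delta(\theta)=0$ if and only if $L_\theta\equiv0$. Every $\theta\in\Theta$ with $\delta(\theta)>0$ occurs in $\Omega$.*
2. *For $\omega=(\theta,b)\in\Omega$ we have $L_\theta=\delta(\theta)\xi_\omega$. The map $\xi_\omega$ is analytic, vanishes on $\{w=0\}$, and is not identically zero.*

Both positive results are proved by bounding $\delta(\theta)$ by something the learner can observe.

## 6 Generalizing from $\mathcal D_s$ Alone

When $d>K$, the source risk itself controls the leak.

**Theorem 2.** *Let $d>K$. There is an open set containing almost every configuration, with membership depending only on $(G_s,H)$, on which the following holds. For each generated pair there is a constant $C$ such that*
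$$\mathcal E_t(g\circ\phi)\le C\,\mathcal E_s(g\circ\phi)$$
*for every $\phi\in\Phi$ and every Borel $g:\mathbb R^K\to\{\pm1\}$. A single source-only learner solves all these configurations.*

The head $g$ is unrestricted, and the training method is irrelevant. Any model with this bottleneck that does well on the source does well on the target, at the same rate. This remains true when some $\phi\in\Phi$ separates the two supports, in which case the discrepancy of the class is maximal.

## 7 Adding Unlabeled Samples from $\mathcal D_t$

When $d<K$, contraction controls the leak. The following rule selects a map without looking at any labels.

> **Algorithm 1.** The input is a source sample $S$ of size $n$ and an unlabeled target sample $U$ of size $m$.
>
> 1. Choose $\hat\theta\in\Theta_n$ minimizing $\max_{x'\in U}\min_{(x,y)\in S}|\phi_\theta(x')-\phi_\theta(x)|$, breaking ties in a fixed order.
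> 2. Return the $k_n$-nearest neighbor classifier on $S$ under $\phi_{\hat\theta}$, where $k_n=\lceil\log^2n\rceil$.

**Theorem 3.** *Let $d<K$ and $r_n=(k_n/n)^{1/d}$.*

1. *On an open set containing almost every configuration, Algorithm 1 has expected target excess risk at most $C(r_n+e^{-cm})$.*
2. *With any fixed $m\ge p+1$, it solves almost every configuration.*
3. *For the linear class, the same holds for any fixed $m>K(D-K)/(K-d)$.*

For the converse, use the coordinates $(\psi_1,\psi_2)$ of Definition 2, so that $\phi_B(z,w)=z+Bw$. Write $G_s=(Z,W_s)$ in these coordinates. The data $(G_s,W_t,\tau,H)$ determine at most one configuration for $\phi_B$, namely the one with
$$G_t=\big(Z\circ\tau+B(W_s\circ\tau-W_t),\ W_t\big).\tag{1}$$

**Theorem 4.** *Let $d<K$, let $\Phi$ have a free last layer, and suppose that*
$$m<\frac{K(D-K)}{K-d}-1.$$
*Fix $(G_s,W_t,\tau,H)$ satisfying conditions 2 and 3 of Definition 3, and fix $r\ge2m+1$. Consider any learner that uses source data and $m$ unlabeled target points. The pairs consisting of a matrix $B$ and a degree-$r$ perturbation of $(G_s,W_t)$ whose configuration it solves form a null set.*

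The hypothesis always allows $m=0$. For the linear class, Theorems 3 and 4 give a transition from almost sure failure to almost sure success within one sample of $K(D-K)/(K-d)$.

## 8 When Labeled Samples from $\mathcal D_t$ Are Necessary

This threshold becomes infinite at $d=K$. There, even exact knowledge of the target marginal is insufficient.

**Theorem 5.** *Let $d=K$ and let $\Phi$ have a free last layer. Take a configuration for $\phi_{B_0}$ with $G_t(v_0)\ne G_s(\tau v_0)$ at some interior zero $v_0$ of $H\circ\tau$. There is a neighborhood $\mathcal N$ of $B_0$ such that:*

1. *For every $B\in\mathcal N$, the same $(G_s,G_t,H)$ belongs to a configuration for $\phi_B$.*
2. *A learner with a fixed number of labeled target points solves these configurations for only a null set of $B\in\mathcal N$, even if it knows $\mathcal D_s$ and $\mu_t$.*

The hypothesis only asks that the shift move some point of the decision boundary. This is therefore the regime in which validation on target labels, as in [1, Theorem 7], is needed.

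## 9 Margin Conditions

To recover separated distributions, condition the two laws on $I$ on the events $|H|\ge\rho$ and $|H\circ\tau|\ge\rho$. Then $\phi^*$ satisfies the three clauses of the Statistical IRM Assumption as stated in [1].

In that paper, a source-preserving map must also keep the classes a positive distance apart. A contracting map must place every target point within a fixed fraction of that distance of the source support. For a source-preserving $\phi$, let $g^\phi(x)$ be the Bayes label of a point of the source support nearest to $x$ under $\phi$.

**Corollary 6.** *For configurations in the open sets of Theorems 2 and 3, the following hold for all small $\rho$, with $C$ independent of $\rho$.*

1. *If $d>K$, every source-preserving $\phi$ has $\mathcal E_t(g^\phi)\le C\rho$.*
2. *If $d<K$, every source-preserving and contracting $\phi$ has $\mathcal E_t(g^\phi)\le C\rho$.*

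*In contrast, in the setting of Theorem 5 there is an $\varepsilon>0$ such that, for all small $\rho$, two separated problems satisfying the three clauses share the conditioned source and a target marginal, but have optimal labels that differ on target mass at least $\varepsilon$.*

Thus the identifiability assumed in [1] holds generically, up to excess risk $O(\rho)$, on the appropriate side of $d=K$.

## 10 Discussion

For generic smooth problems, the three settings of [1] correspond to the three possible orderings of $d$ and $K$. In particular, generalization with no target data is typical when the invariant features have lower dimension than the source.

The results have limits. The constants are not explicit, and they can be large for nearly degenerate sources or distant targets. The learners are not computationally efficient. Analyticity is what carries information away from the source, so ReLU networks are not covered. We also assume that the content map has full rank and, for $d\le K$, does not fold the source onto itself. Folds supply additional constraints, and we have not classified that case.

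## Appendix A. Technical Lemmas

### A.1 Proof of Lemma 1

We use two standard results.

- Real analytic germs at a point form a Noetherian local ring. If $\mathfrak m$ is its maximal ideal, Krull's intersection theorem gives $J=\bigcap_N(J+\mathfrak m^N)$ for every ideal $J$.
- A set definable in the o-minimal structure $\mathbb R_{\rm an}$ is a finite union of $C^1$ manifolds, and its closure is definable of the same dimension [19].

Call the components of the functions $\theta\mapsto\partial_x^\alpha L_\theta(0)$ the *coefficients*. Fix $\theta_0\in O$, and let $J$ be the ideal they generate in the ring of germs at $\theta_0$.

*Claim. For every $x_0$, each component of $L$ lies in the ideal generated by $J$ in the ring of germs at $(\theta_0,x_0)$.*

Fix a component and an integer $N$. The class of $\theta\mapsto L_\theta(x)$ modulo $J+\mathfrak m^N$ is a fixed linear function of its $\theta$-derivatives of order less than $N$ at $\theta_0$. This class is therefore an analytic function of $x\in\mathbb R^D$ with values in a finite-dimensional space. All its derivatives at $x=0$ vanish, by the definition of $J$, so it vanishes identically.

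Hence every $x$-derivative of the component at $x_0$ lies in $J+\mathfrak m^N$. By Taylor expansion in $x$, the component lies in the claimed ideal modulo the $N$th power of the maximal ideal at $(\theta_0,x_0)$. Krull's theorem proves the claim.

Choose finitely many coefficients $c_j$ that generate $J$. The claim gives
$$L_\theta(x)=\sum_jc_j(\theta)F_j(\theta,x)\tag{2}$$
near $(\theta_0,0)$, with $F_j$ analytic. Differentiating in $x$ shows that the same $c_j$ generate the coefficient ideal at every $\theta$ near $\theta_0$. By compactness, one finite list $\mathbf c=(c_j)$ generates it throughout an open set $O'\supset\Theta$.

With this list, the claim gives (2) with analytic $F_j$ near every point of $O'\times\mathbb R^D$. A partition of unity gives (2) globally with smooth $F_j$. Define
$$\delta=|\mathbf c|,\qquad \xi_{(\theta,b)}=\sum_jb_jF_j(\theta,\cdot),\qquad \Omega=\overline{\{(\theta,\mathbf c(\theta)/\delta(\theta)):\theta\in\Theta,\ \delta(\theta)>0\}}.$$
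The set $\Omega$ is compact and definable, of dimension at most $p$. Property 1 follows from (2) and the definition of the coefficients.

At the points of $\Omega$ with $\delta(\theta)>0$, we have $L_\theta=\delta(\theta)\xi_\omega$. At these points, therefore:

- $\xi_\omega$ vanishes on $\{w=0\}$;
- $\xi_\omega$ equals $\sum_j b_jF_j$ for each local analytic choice of the $F_j$;
- the derivative of $\xi_\omega$ at $0$ corresponding to $c_j$ equals $b_j$.

All these identities extend to $\Omega$ by continuity. Thus every $\xi_\omega$ is analytic, and it is nonzero because $|b|=1$. ∎

### A.2 Maps with a small leak

Write $P_\theta=\phi_\theta\circ G_s$ and $Q_\theta=\phi_\theta\circ G_t$. The points $G_t(v)$ and $G_s(\tau v)$ have the same content, so Lemma 1 gives
$$Q_\theta-P_\theta\circ\tau=L_\theta\circ G_t-L_\theta\circ G_s\circ\tau,\qquad \|Q_\theta-P_\theta\circ\tau\|_{C^1}\le C\delta(\theta).\tag{3}$$

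If $\delta(\theta)=0$, then $\phi_\theta(z,w)=\chi(z)$ for some $\chi$. Since $\phi_\theta$ is a surjective submersion with connected fibers, $\chi$ is a diffeomorphism of $\mathbb R^K$. Hence $P_\theta=\chi\circ Z$ is a submersion if $d>K$ and an embedding if $d\le K$.

These properties are open in $C^1$. By compactness there is a $\delta_0>0$ such that, uniformly over $\delta(\theta)\le\delta_0$, the map $P_\theta$ is a submersion if $d>K$ and bi-Lipschitz if $d\le K$.

Condition 3 of Definition 3 also gives
$$\operatorname{vol}\{|H|\le\epsilon\}+\operatorname{vol}\{|H\circ\tau|\le\epsilon\}\le C\epsilon.\tag{4}$$

### A.3 Counting equations

**Lemma 2.** *Let $M$ be a $C^1$ manifold and $E$ a Euclidean space. Let $F$ be a $C^1$ map from an open subset of $M\times E$ to $\mathbb R^k$, where $k>\dim M$. The points $a\in E$ for which $F$ has a zero $(y,a)$ with surjective derivative form a null set.*

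*Proof.* Such zeros form a $C^1$ manifold of dimension less than $\dim E$. Its projection to $E$ is null. ∎

We apply this with $E$ the space of perturbations, together with three elementary facts.

**(F1)** Polynomials of degree at most $2N-1$ can take prescribed values and first derivatives at $N$ distinct points. They can also take prescribed values at $2N$ distinct points.

**(F2)** Suppose that an analytic function on a Euclidean space vanishes at $y$ but not identically. Then one of its partial derivatives, possibly of order zero, vanishes at $y$ and has nonzero gradient there. To see this, take a derivative of least order that is nonzero at $y$ and remove one differentiation.

**(F3)** Write the list $1,\dots,K$ repeatedly and cut it into consecutive blocks of prescribed lengths at most $K$. If the lengths total at most $K(D-K)$, each index lies in at most $D-K$ blocks. If they total at least $K(D-K)$, each lies in at least $D-K$ blocks.

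Vectors in $\mathbb R^{D-K}$ are in *general position* if any $D-K$ or fewer of them are linearly independent.

## Appendix B. Proof of Theorem 2

### B.1 Directions collapsed by a feature map

For a $K\times d$ matrix $M$, define $e(M)\in\mathbb R^d$ as follows. Its first $K+1$ entries are the signed maximal minors of the first $K+1$ columns of $M$, and its other entries are zero. Then $Me(M)=0$.

Let $\omega=(\theta,b)\in\Omega$ and $x\in\mathbb R^D$. Let $A\in\mathbb R^{D\times d}$ have content and style blocks $A_z$ and $A_w$. With $e=e(\mathrm D\phi_\theta(x)A)$, define
$$V_\omega(x,A)=\begin{cases}A_ze/\delta(\theta)&\text{if }\delta(\theta)>0,\\[2pt]-(\partial_z\phi_\theta(x))^{-1}\,\partial_w\xi_\omega(x)\,A_we&\text{if }\partial_z\phi_\theta(x)\text{ is invertible.}\end{cases}$$
By A.2, at least one formula applies. They agree when both apply, because
$$0=\mathrm D\phi_\theta\,Ae=\partial_z\phi_\theta\,A_ze+\delta(\theta)\,\partial_w\xi_\omega\,A_we.$$
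Thus $V$ is locally the restriction of a smooth function of $(\omega,x,A)$, and each $V_\omega$ is analytic.

*No $V_\omega$ vanishes identically.* Choose $x$ and $y\in\ker\mathrm D\phi_\theta(x)$ as follows.

- If $\delta(\theta)>0$, take $x$ with $\partial_w\phi_\theta(x)\ne0$. The kernel has dimension $D-K$ and differs from $\{0\}\times\mathbb R^{D-K}$, so it contains some $y$ with $y_z\ne0$.
- If $\delta(\theta)=0$, Lemma 1 provides $x$ and $y=(0,y_w)$ with $\partial_w\xi_\omega(x)y_w\ne0$.

Let the first $K$ columns of $A$ form a right inverse of $\mathrm D\phi_\theta(x)$, and let column $K+1$ be $y$. Then $Ae=\pm y$, so $V_\omega(x,A)\ne0$.

Now put
$$J_\omega(u)=\nabla h(Z(u))\cdot V_\omega(G_s(u),\mathrm DG_s(u)).$$
The vector field $e_\theta=e(\mathrm DP_\theta)$ on $I$ satisfies
$$\mathrm DP_\theta\,e_\theta=0,\qquad \mathrm DH\,e_\theta=\delta(\theta)J_\omega.\tag{5}$$
Call the source **rigid** if, for every $\omega\in\Omega$, there is an interior point $u$ with $H(u)=0$ and $J_\omega(u)\ne0$.

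### B.2 Rigidity is generic

**Lemma 3.** *Rigidity is an open condition and holds for almost every configuration.*

*Proof.* Since $Z$ is a submersion, $\nabla h\circ Z$ is determined continuously by $\mathrm DZ$ and $\mathrm DH$. Interior zeros of $H$ persist under small changes, because $\nabla H\ne0$ there. Openness now follows from the compactness of $\Omega$.

Suppose that a perturbed configuration is not rigid, as witnessed by $\omega$. The image of the interior of $I$ under $Z$ is open and contains a regular zero of $h$. Since $K\ge2$, the function $H$ has interior zeros $u_1,\dots,u_{p+1}$ with distinct contents. As $H$ changes sign near each zero, we may take each $u_i$ on a line through two rational points.

The nonzero analytic function $j_\omega(x,A,q)=q\cdot V_\omega(x,A)$ vanishes at each point
$$y_i=\big(G_s(u_i),\ \mathrm DG_s(u_i),\ \nabla h(Z(u_i))\big).$$
By (F2), there are multi-indices $\alpha_i$ such that
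$$h(Z(u_i))=0,\qquad \partial^{\alpha_i}j_\omega(y_i)=0\qquad(1\le i\le p+1),$$
and $\partial^{\alpha_i}j_\omega$ has nonzero gradient at $y_i$.

By (F1), the map from the perturbation to $(y_i,h(Z(u_i)))_i$ is a submersion. Indeed, we can first vary the values and derivatives of $G_s$ at the points $u_i$, and then those of $h$ at the distinct points $Z(u_i)$. The displayed system therefore has surjective derivative.

The system has $2p+2$ equations. Its unknowns are $\omega$ and the position of each $u_i$ on its line, which gives at most $2p+1$ dimensions. By Lemma 2, the perturbation lies in a null set. There are only countably many choices of lines, multi-indices, pieces of $\Omega$ and formulas for $V$. ∎

### B.3 Source error controls the leak

Fix a rigid source and a classifier $f=g\circ\phi_\theta$. Define
$$M_s=\{u:f(G_s(u))\ne\operatorname{sign}H(u)\},\qquad M_t=\{v:f(G_t(v))\ne\operatorname{sign}H(\tau v)\}.$$

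**Lemma 4.** $\delta(\theta)\le C\operatorname{vol}(M_s)$.

*Proof.* By compactness, it is enough to prove this for $\omega=(\theta,b)$ near a given $\omega_0\in\Omega$. Let $u_0$ be the point that rigidity provides for $\omega_0$. Near $(\omega_0,u_0)$, the function $J$ has constant sign and $|J|\ge c$. Assume it is positive, since otherwise we can reverse the flow below.

The fields $e_\theta$ are uniformly bounded in $C^1$. Hence there are a ball $U$ around $u_0$ and a time $t_0>0$ such that their trajectories from $U$ stay in this neighborhood until time $t_0$, and the time-$t_0$ map $\Gamma$ has Jacobian at least $1/2$. By (5), on $U$ we have
$$P_\theta\circ\Gamma=P_\theta,\qquad H\circ\Gamma\ge H+ct_0\delta(\theta).$$
Let $U'=\{u\in U:-ct_0\delta(\theta)<H(u)<0\}$. Since $u_0$ is a regular zero of $H$ and $\delta$ is bounded, $\operatorname{vol}(U')\ge c'\delta(\theta)$.

For $u\in U'$, the points $u$ and $\Gamma u$ receive the same prediction but have opposite Bayes labels. One of them lies in $M_s$. As $\Gamma$ is injective, $\operatorname{vol}(U')\le3\operatorname{vol}(M_s)$. ∎

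### B.4 Proving the theorem

We first show that
$$\operatorname{vol}(M_t)\le C\operatorname{vol}(M_s)+C\delta(\theta).\tag{6}$$
This is trivial when $\delta(\theta)$ exceeds a fixed positive constant, so assume that $\delta(\theta)$ is small.

We seek a map $T$ with $P_\theta\circ T=Q_\theta$, of the form
$$T(v)=\tau v+\mathrm DP_\theta(\tau v)^\top y(v),\qquad y(v)\in\mathbb R^K.$$
At $y=0$, the derivative of $P_\theta(T(v))$ in $y$ is $\mathrm DP_\theta\mathrm DP_\theta^\top$, which is uniformly invertible by A.2. The implicit function theorem and (3) give a solution with $\|T-\tau\|_{C^1}\le C\delta(\theta)$. For small $\delta(\theta)$, the map $T$ embeds $I$ in $I$, with Jacobian bounded away from zero.

We have $f(G_t(v))=f(G_s(Tv))$. If $|H(\tau v)|>C\delta(\theta)$, these two points also have the same Bayes label, so $v\in M_t$ implies $Tv\in M_s$. With (4), this proves (6).

Finally, $\mathcal E_t(f)\le C\operatorname{vol}(M_t)$ and $\mathcal E_s(f)\ge c\Delta\operatorname{vol}(M_s)$. Lemma 4 and (6) give the stated inequality.

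For the learner, minimize the empirical source risk over $\theta\in\Theta_n$ and over heads that are constant on the cells of a grid of side $n^{-1/(K+2)}$ in $[-\log n,\log n]^K$ and equal to $1$ outside it. The logarithm of the size of this class is $o(n)$. By (4), its best source excess risk tends to zero. Hoeffding's inequality gives $\mathbb E\,\mathcal E_s\to0$, and hence $\mathbb E\,\mathcal E_t\to0$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Contraction controls the leak

For a tuple $\mathbf v=(v_1,\dots,v_m)$ of points in $I$, let $\bar u_i=\tau v_i$ and
$$\kappa_{\mathbf v}(\theta)=\max_i\operatorname{dist}\big(Q_\theta(v_i),P_\theta(I)\big).$$
Call $\mathbf v$ **stable** for a configuration if, for some $c>0$, the inequality $\kappa\ge c\delta$ holds on $\Theta$ for all nearby tuples and configurations. Stability is open by definition.

**Lemma 5.** *The following two conditions together imply stability.*

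- **(a)** *If $\delta(\theta)>0$, then $Q_\theta(v_i)\notin P_\theta(I)$ for some $i$.*
- **(b)** *If $\omega=(\theta,b)\in\Omega$ and $\delta(\theta)=0$, then for some $i$,*
$$\xi_\omega(G_t(v_i))-\xi_\omega(G_s(\bar u_i))\notin\operatorname{range}\mathrm DP_\theta(\bar u_i).$$

*Proof.* Suppose that stability fails. Then there are tuples and configurations converging to the given ones, and parameters $\theta_k$, with $\delta_k=\delta(\theta_k)>0$ and $\kappa=o(\delta_k)$. Pass to a subsequence along which the corresponding $\omega_k$ converge to $\omega=(\theta,b)$.

If $\delta(\theta)>0$, then $\kappa_{\mathbf v}(\theta)=0$, which contradicts (a).

If $\delta(\theta)=0$, let $u_i^k$ attain the $i$th distance in the $k$th problem. Using superscripts for that problem, (3) gives
$$P^k(u_i^k)-P^k(\bar u_i^k)=\delta_k\big[\xi_\omega(G_t(v_i))-\xi_\omega(G_s(\bar u_i))+o(1)\big].$$
The maps $P^k$ converge in $C^1$ to the embedding $P_\theta$, so $|u_i^k-\bar u_i^k|=O(\delta_k)$. Divide by $\delta_k$ and pass to a subsequential limit. The resulting vector lies in the range of $\mathrm DP_\theta(\bar u_i)$ for every $i$, which contradicts (b). ∎

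### C.2 Stability with $p+1$ points

**Lemma 6.** *Fix $m=p+1$ distinct points $v_i$. Then (a) and (b) hold for almost every configuration.*

*Proof of (b).* Let $\omega=(\theta,b)$ with $\delta(\theta)=0$. For $A\in\mathbb R^{K\times d}$, consider the Gram determinant of the $d+1$ columns of
$$\big[\ \partial_z\phi_\theta(z,w)A,\ \ \xi_\omega(z,w')-\xi_\omega(z,w)\ \big].$$
It is analytic in $(z,A,w,w')$. It is not identically zero, because $d+1\le K$, the matrix $\partial_z\phi_\theta$ is invertible, and the last column can be made nonzero.

If (b) fails at $\omega$, this determinant vanishes at all the points $(Z(\bar u_i),\mathrm DZ(\bar u_i),W_s(\bar u_i),W_t(v_i))$. By (F1), the perturbation moves these points independently. By (F2), we obtain $p+1$ equations with surjective derivative in the unknown $\omega$. Lemma 2 applies to each of the countably many such systems.

*Proof of (a).* Suppose that $\delta(\theta)>0$ and that, for some points $u_i\in I$,
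$$\phi_\theta(G_t(v_i))=\phi_\theta(G_s(u_i))\qquad(1\le i\le m).\tag{7}$$
Source and target share the content map, so these equations need not be independent. Put $\sigma(i)=j$ if $u_i=\bar u_j$, and call $i$ *free* if there is no such $j$. There are finitely many partial maps $\sigma$, and we fix one. The unknowns are then $\theta$ and the points $u_i$ for free $i$.

Let $\beta_i=(Z(\bar u_i),W_s(\bar u_i),W_t(v_i))$. By (F1), the perturbation can move the blocks $\beta_i$ independently while fixing $G_s$ at the free $u_i$. Under such variations, equation $i$ involves only $\beta_i$ and, if $\sigma(i)$ is defined, $\beta_{\sigma(i)}$.

Unless $\sigma(i)=i$, equation $i$ has rank $K$ in $\beta_i$, because $\phi_\theta$ is a submersion. If $\sigma(i)=i$, it reads $L_\theta(z,w')=L_\theta(z,w)$ at $\beta_i=(z,w,w')$. Some component of this is a nontrivial analytic equation. Use (F2) to replace it by one scalar equation of rank one in $\beta_i$.

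Delete one vector equation from each cycle of $\sigma$ of length at least two. The remaining system is block triangular with surjective diagonal blocks, so its derivative is surjective. We now count equations minus unknowns other than $\theta$:

- A free index contributes $K-d\ge1$.
- A fixed point of $\sigma$ contributes $1$.
- A cycle of length $l\ge2$ contributes $K(l-1)\ge l$.
- Any other index contributes $K$.

The total is at least $m>p$. Lemma 2, applied on each of the finitely many manifolds that make up $\Theta$ and for each choice made in (F2), finishes the proof. ∎

### C.3 The linear class

**Lemma 7.** *For the linear class, Lemma 6 holds with the least integer $m$ such that $m(K-d)>K(D-K)$.*

*Proof of (b).* Here $\xi_\omega$ is a nonzero linear function of $w$. Put $\nu_i=W_t(v_i)-W_s(\bar u_i)$ and $A_i=\mathrm DZ(\bar u_i)$. Condition (b) holds whenever the linear map
$$(B,y_1,\dots,y_m)\mapsto(B\nu_i-A_iy_i)_{i\le m}$$
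is injective. Injectivity is the nonvanishing of a polynomial in $(\nu_i,A_i)_i$. By (F1), one example is enough.

Take the $\nu_i$ in general position. Use (F3) with $m$ blocks of length $K-d$, and let the range of $A_i$ consist of the vectors that vanish on block $i$. For an element of the kernel, each row of $B$ annihilates at least $D-K$ of the $\nu_i$. Hence $B=0$, and then every $y_i=0$.

*Proof of (a).* Suppose that (7) holds with $\delta(\theta)>0$. The vectors $y_i=G_t(v_i)-G_s(u_i)$ lie in $\ker\phi_\theta$, which has dimension $D-K$ and differs from $\ker\phi^*$.

Let $\mathcal C$ be the set of indices on cycles of $\sigma$, including fixed points. By varying $W_t$ alone, we can prescribe the style parts of $(y_i)_{i\in\mathcal C}$. Outside a null set of perturbations, therefore, the following hold.

- If $|\mathcal C|\le D-K$, these vectors are independent.
- If $|\mathcal C|>D-K$ and all their content parts vanish, they span $\ker\phi^*$.
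- If $|\mathcal C|>D-K$ and some content part is nonzero, their span has dimension greater than $D-K$.

Only the first case is compatible with $y_i\in\ker\phi_\theta$.

System (7) depends only on $\ker\phi_\theta$. After one of finitely many permutations of coordinates, we may replace $\phi_\theta$ by $x\mapsto x'+Mx''$, where $x=(x',x'')$ and $M\in\mathbb R^{K\times(D-K)}$. The projection $x\mapsto x''$ is injective on the kernel. So the vectors $(y_i'')_{i\in\mathcal C}$ are independent, and the equations indexed by $\mathcal C$ have full rank in $M$.

These equations do not involve the blocks $\beta_i$ with $i\notin\mathcal C$. The other equations have full rank in those blocks, by the triangular argument above. Thus (7) has rank $Km$. It has at most $K(D-K)+dm<Km$ unknowns, and Lemma 2 applies. ∎

### C.4 Proving the theorem

Condition on an unlabeled sample whose preimages in $I$ contain a tuple with $\kappa_{\mathbf v}\ge c\delta$.

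By a Chernoff bound on a grid, with probability at least $1-C/n$, every ball of radius $Cr_n$ centered in $I$ contains the preimages of at least $k_n$ source points. On this event, the point of $\Theta_n$ nearest to the true parameter has objective at most $Cr_n$. The objective at any $\theta$ is at least $\kappa_{\mathbf v}(\theta)$. Hence $\delta(\hat\theta)\le Cr_n$.

For large $n$, the map $P_{\hat\theta}$ is therefore uniformly bi-Lipschitz. By (3), the $k_n$ nearest neighbors of a test point $G_t(v)$ have preimages within $Cr_n$ of $\tau v$. If $|H(\tau v)|>C'r_n$, they all share its Bayes label.

The choice of $\hat\theta$ does not use labels. By Hoeffding's inequality, the vote is then wrong with probability at most $e^{-\Delta^2k_n/2}$. With (4), the conditional expected excess risk is at most $Cr_n$.

For part 1, take the configurations that have a stable $(p+1)$-tuple. This set is open and, by Lemmas 5 and 6, contains almost every configuration. Stability provides relatively open sets $V_1,\dots,V_{p+1}\subset I$ such that every tuple in their product satisfies $\kappa\ge c\delta$ with the same $c$. The sample misses one of these sets with probability at most $Ce^{-cm}$.

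For parts 2 and 3, Lemmas 5–7 and Fubini's theorem show that, for almost every configuration, almost every tuple of the required size is stable. The conditional expected excess risk then tends to zero almost surely. Dominated convergence completes the proof. ∎

## Appendix D. Proof of Theorem 4

Use uniform laws on $I$ and noiseless labels. Let $q$ be the perturbation of $W_t$. Once the perturbation of $G_s$ is fixed, $\mathcal D_s$ does not depend on $(B,q)$.

For $\mathbf v=(v_0,\dots,v_m)$, use (1) to define
$$X(B,q,\mathbf v)=(G_t(v_0),\dots,G_t(v_m)),\qquad Y(\mathbf v)=H(\tau v_0).$$
Here $G_t(v_0)$ is the test point, $\operatorname{sign}Y$ is its label, and the other points form the unlabeled sample.

### D.1 The observations do not determine the label locally

Fix a tuple $\mathbf v^*$ of distinct interior points with $Y(\mathbf v^*)=0$.

**Lemma 8.** *For almost every $B$ and perturbation, $(X,Y)$ is a submersion at $(B,q,\mathbf v^*)$.*

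*Proof.* The polynomial $q$ controls the style coordinates of $X$ freely. It is therefore enough to prove surjectivity of
$$(\dot B,\dot{\mathbf v})\mapsto\Big((\dot B\nu_i+A_i\dot v_i)_{0\le i\le m},\ \gamma\cdot\dot v_0\Big),$$
where
$$\nu_i=W_s(\tau v_i^*)-(W_t+q)(v_i^*),\qquad A_i=\mathrm D\big((Z+BW_s)\circ\tau\big)(v_i^*),$$
and $\gamma=\nabla(H\circ\tau)(v_0^*)\neq0$.

Surjectivity is the nonvanishing of a polynomial in $(\nu_i,A_i)_i$. For fixed $B$, these quantities are a surjective affine function of the perturbation, by (F1). Again one example is enough.

An element $(y_0,\dots,y_m,\lambda)$ of the left kernel satisfies
$$\sum_iy_i\nu_i^\top=0,\qquad A_0^\top y_0=-\lambda\gamma,\qquad A_i^\top y_i=0\quad(i\ge1).$$
Use (F3) with one block of length $K-d+1$ and $m$ blocks of length $K-d$. By hypothesis, the total length is at most $K(D-K)$.

Choose injective $A_i$ for which the last two conditions force $y_i$ to be supported on block $i$. For $i\ge1$, let the range of $A_i$ be the vectors vanishing on block $i$. For $i=0$, let $A_0$ map $\gamma^\perp$ onto the vectors vanishing on block $0$. Take the $\nu_i$ in general position.

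Each row of $\sum_iy_i\nu_i^\top$ is now a combination of at most $D-K$ of the $\nu_i$. Hence all $y_i=0$, and then $\lambda=0$. ∎

### D.2 Proving the theorem

By Fubini's theorem, we may fix a source perturbation for which Lemma 8 holds for almost every $(B,q)$. Let $\pi_n(X)$ be the probability that the learner predicts $+1$ at the test point, given the unlabeled points and a random source sample of size $n$. The function $\pi_n$ does not depend on $(B,q)$.

The set of parameters for which the error probability tends to zero is Borel. Suppose that it contains a bounded set $\mathcal G$ of pairs $(B,q)$ of positive measure. Then $\pi_n(X)\to\mathbf 1\{Y>0\}$ in $L^1(\mathcal G\times I^{m+1})$. Along a subsequence, the convergence holds pointwise on a subset $N$ of full measure. On $N$, the label is therefore a function of $X$.

Choose a density point $(B,q)$ of $\mathcal G$ at which Lemma 8 holds. Then $y^*=(B,q,\mathbf v^*)$ is a density point of $N$. Complete $(X,Y)$ to local coordinates at $y^*$, and consider the reflection that negates $Y$ and fixes the other coordinates.

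This reflection is a local diffeomorphism fixing $y^*$. So $y^*$ is also a density point of the reflection of $N$, and the two sets meet in positive measure. We obtain two points of $N$ with the same $X$ and opposite labels, a contradiction. ∎

## Appendix E. Proof of Theorem 5

The set $\phi_{B_0}(G_t(I))$ is compact and lies in the interior of the image of the embedding $\phi_{B_0}\circ G_s$. By the inverse function theorem,
$$\tau_B=(\phi_B\circ G_s)^{-1}\circ\phi_B\circ G_t$$
is defined and smooth in $(B,v)$ for $B$ near $B_0$. The conditions of Definition 3 are open, so $(\tau_B,G_s,G_t,H)$ is a configuration for $\phi_B$. This proves part 1.

Use uniform laws on $I$ and noiseless labels. Then $\mathcal D_s$ and $\mu_t$ do not depend on $B$. The label of $G_t(v)$ is the sign of $Y_B(v)=H(\tau_Bv)$.

Differentiating $\phi_B(G_s(\tau_Bv))=\phi_B(G_t(v))$ in $B$ gives
$$\mathrm D(\phi_B\circ G_s)\,\dot\tau=\dot B\,\big(W_t(v)-W_s(\tau_Bv)\big).$$
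The vector in parentheses is nonzero at $(B_0,v_0)$, since two distinct points with the same image under $\phi_{B_0}$ differ in $w$. Thus $\dot\tau$ can be arbitrary, and $\partial_BY_B(v_0)\ne0$ at $B_0$.

Choose neighborhoods $\mathcal N$ of $B_0$ and $V$ of $v_0$, with $V$ in the interior of $I$, on whose product $\partial_BY\ne0$. Shrink $\mathcal N$ so that every $Y_B$ has a zero in $V$, and all $Y_B$ are positive on a common nonempty open set $V_+$.

Suppose that a learner with $\ell$ labeled target points solves the configurations for both $B$ and $B'$. With probability $\operatorname{vol}(V_+)^\ell>0$, all these points lie in $G_t(V_+)$. On that event the learner's input has the same law in both problems. Since both errors tend to zero, $Y_B$ and $Y_{B'}$ have the same sign almost everywhere. Both functions change sign at each of their interior zeros, so their interior zero sets coincide.

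If any $B'\in\mathcal N$ is solved, fix a zero $v\in V$ of $Y_{B'}$. Every solved $B\in\mathcal N$ then satisfies $Y_B(v)=0$. This equation defines a hypersurface in $\mathcal N$, which is null. ∎

## Appendix F. Proof of Theorem 1

Sufficiency follows from Theorem 2 and part 1 of Theorem 3.

For necessity, describe the configurations for all the maps $\phi_B$ by common data. Use $(G_s,W_t,\tau,H)$ when $d<K$, and $(G_s,G_t,H)$ when $d=K$. By (1) and the formula for $\tau_B$, the configurations for each $B$ correspond homeomorphically to an open subset of one second countable space.

Suppose that a learner solves a nonempty open set of configurations for every $B$. By countability, there is a single nonempty basic open set $\mathcal O$ that it solves for all $B$ in some non-null set $\mathcal B$.

Let $d<K$ and let the learner use only source data. Fix a point of $\mathcal O$. All its small perturbations lie in $\mathcal O$ and are solved for every $B\in\mathcal B$. This contradicts Theorem 4 with $m=0$.

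Let $d=K$ and let the learner use a fixed number of target labels, possibly zero. Choose $B_0\in\mathcal B$ such that every neighborhood of $B_0$ meets $\mathcal B$ in a non-null set. Take a configuration for $\phi_{B_0}$ in $\mathcal O$. After adding a small constant vector in $\ker\phi_{B_0}$ to $G_t$ if necessary, it remains in $\mathcal O$ and satisfies the hypothesis of Theorem 5. The learner solves it for every $B\in\mathcal B$, which contradicts that theorem. ∎

## Appendix G. Proof of Corollary 6

Let $d>K$ and let $\phi$ source-preserve. Then $g^\phi$ agrees with the Bayes rule almost everywhere on the conditioned source. By (4), $\operatorname{vol}(M_s)\le C\rho$. Since $g^\phi$ factors through $\phi$, Lemma 4 and (6) give $\operatorname{vol}(M_t)\le C\rho$.

Let $d<K$ and let $\phi_\theta$ source-preserve and contract. Near a regular zero of $H$ there are points with $H=\pm2\rho$ at distance $O(\rho)$. So the distance between the classes under $\phi_\theta$ is at most $C\rho$.

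By openness, choose a stable tuple with $H(\tau v_i)\ne0$ for all $i$. For small $\rho$ its points remain in the target support, and contraction gives $\kappa_{\mathbf v}(\theta)\le C\rho$. Hence $\delta(\theta)\le C\rho$. By (3) and the bi-Lipschitz bound, whenever $|H(\tau v)|>\rho$, a source support point nearest to $G_t(v)$ has preimage within $C\rho$ of $\tau v$. Errors thus occur only where $|H\circ\tau|\le C'\rho$, and (4) applies.

Finally, let $d=K$. Appendix E gives $B,B'\in\mathcal N$ whose labelings differ on a set of volume $2\varepsilon>0$. Condition the source on $|H|\ge\rho$ and the target on $\min(|Y_B|,|Y_{B'}|)\ge\rho$. The two resulting problems share $\mathcal D_s$ and $\mu_t$, and they satisfy the three clauses with $\phi_B$ and $\phi_{B'}$ respectively. By (4), their labels differ on target mass at least $\varepsilon$ for all small $\rho$. ∎
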